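\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\NB}{\mathcal{NB}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}

\begin{document}

\title{\bf Penalized segmentation of count data with bounded rates:
a short proof and a correction of the oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Cleynen and Lebarbier
for the segmentation of independent Poisson or negative binomial counts,
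with known dispersion and means bounded away from zero and infinity. It
follows from one exponential moment bound on a single segment. Segments
need only be longer than a constant, instead of a multiple of
$(\log n)^2$. The Poisson statement is recovered in full. The negative
binomial statement, announced in arXiv:1301.2534 for penalty constants
$\beta>1/4$, is shown to be true exactly when
$\beta>\beta_0=0.5275\ldots$ For $1/2<\beta\le\beta_0$ it holds with a
larger leading constant.
\end{abstract}

\section*{Introduction}

Let $Y_1,\dots,Y_n$ be independent counts with distributions
\[
s(t)=\mathcal{G}(\theta_t,\phi),\qquad 1\le t\le n,
\]
where $\mathcal{G}$ is the Poisson family, or the negative binomial family
with known dispersion $\phi$. A segmentation method fits a constant
parameter on each segment of a partition of $\{1,\dots,n\}$, and must
choose this partition from the data. Cleynen and Lebarbier \cite{CL},
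motivated by RNA-seq experiments, choose it by penalized maximum
likelihood. Their main theorem bounds the Hellinger risk by the best
trade-off between bias and penalty, for bounded rates and segments of
length at least $\Gamma(\log n)^2$.

Their proof belongs to the model selection theory of \cite{BBM} and adapts
Castellan's analysis of histograms \cite{Cast,Massart}. It splits the
centered contrast into three terms. The main one is compared with a
chi-square statistic through a second quadratic form, and is then
controlled by Bernstein's inequality on an event where all segment means
are close to their expectations. The extension to exponential families
\cite{CL2} follows the same plan, and we know of no other proof. Chen
\cite{Chen} obtains Hellinger bounds in exponential families for a
different estimator.

Another approach, due to Barron and Cover \cite{BC} and developed by Zhang
\cite{Zhang}, adds the loss to the log-likelihood ratio and takes an
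exponential moment of the sum. Kolaczyk and Nowak \cite{KN} apply it to
quantized Poisson intensities. Golubev and Spokoiny \cite{GS} bound such
moments at a minimum contrast estimator, and Brinda and Klusowski \cite{BK}
treat discretized models with arbitrary penalties. These works are the
closest to ours in method. Discretization or covering adds a cost per
parameter, however, whereas the theorem of \cite{CL} allows a penalty per
segment arbitrarily close to $1/2$.

We therefore keep the exact estimator and use the fact that the exponential
moment factorizes over the segments. On one segment, the summation of
\cite{BC,GS} discards the values of the estimator that are far from the
truth. The other values are handled by the expansion behind Wilks' theorem
\cite{Wilks} and one Gaussian integral. The three-term decomposition, the
global events, Bernstein's inequality and the integration of tail bounds
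are no longer needed, and both families are treated at once. None of the
cited results is used in the proof. The resulting condition on the penalty
constant is optimal, and shows that the negative binomial statement of
\cite{CL} has to be corrected for small values of that constant.

Section \ref{sec:model} sets out the procedure and the results.
Section \ref{sec:exp} establishes the bound for one segment, from which
Section \ref{sec:proof} deduces the oracle inequality. The Appendix
contains only the counterexample. Constants and section numbers quoted from
\cite{CL} are those of its arXiv version, and our correction refers to that
version.

\section{Model Selection Procedure}\label{sec:model}

\subsection{Penalized maximum-likelihood estimator}

We index both families by the mean $x\ge0$, writing $f_x$ for the mass
function and $V(x)$ for the variance:
\[
\begin{array}{lll}
f_x=\Po(x), & V(x)=x, & (\Po)\\[3pt]
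f_x=\NB\big(\frac{\phi}{\phi+x},\phi\big),\qquad & V(x)=x+x^2/\phi.\qquad & (\NB)
\end{array}
\]
Here $f_0$ is the point mass at $0$. Thus $s(t)=f_{\mu_t}$ with
$\mu_t=\E Y_t$, and $\theta_t$ equals $\mu_t$ in model $(\Po)$ and
$\phi/(\phi+\mu_t)$ in model $(\NB)$. We assume that
\begin{equation}\tag{H}\label{H}
0<\rmin\le\theta_t\le\rmax\quad\text{for all }t,
\qquad\text{with }\rmax<1\text{ in model }(\NB).
\end{equation}
The condition $\rmax<1$ is implicit in \cite{CL}, where the proofs bound
the means from below and divide by $1-\rmax$. Under \eqref{H}, all the
$\mu_t$ lie in a fixed compact interval $I\subset(0,\infty)$.

The Kullback--Leibler divergence and the Hellinger affinity are
\[
d(x,\mu)=\sum_{y\ge0} f_x(y)\log\frac{f_x(y)}{f_\mu(y)},\qquad
a(\mu,x)=\sum_{y\ge0}\sqrt{f_\mu(y)f_x(y)}.
\]
For $u=(f_{u_t})_{t\le n}$ we set, with the normalizations of \cite{CL},
\[
\gamma(u)=-\sum_{t=1}^n\log f_{u_t}(Y_t),\quad
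K(s,u)=\E[\gamma(u)-\gamma(s)],\quad
h^2(s,u)=\sum_{t=1}^n\big(1-a(\mu_t,u_t)\big).
\]

Let $\M_n$ be a collection of partitions of $\{1,\dots,n\}$ into segments,
all refined by a partition $m_f$, and let $|m|$ be the number of segments
of $m$. Denote by $\bar Y_J$ and $\bar\mu_J$ the averages of $Y_t$ and
$\mu_t$ over a segment $J$. Among the $u$ that are constant on each
$J\in m$, the minimizer $\hat s_m$ of $\gamma$ equals $f_{\bar Y_J}$ on
$J$, and the minimizer $\bar s_m$ of $K(s,\cdot)$ equals $f_{\bar\mu_J}$ on
$J$. Given a deterministic penalty, the penalized estimator is
$\hat s_{\hat m}$, where
\[
\hat m\in\operatorname*{arg\,min}_{m\in\M_n}\{\gamma(\hat s_m)+\pen(m)\}.
\]

\subsection{Choice of the penalty function}

\subsubsection*{Main result}

As in \cite{CL}, we take positive weights $(L_m)_{m\in\M_n}$, put
$\Sigma=\sum_{m\in\M_n}e^{-L_m|m|}$, and require
\begin{equation}\label{pen}
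\pen(m)\ge\beta|m|\big(1+4\sqrt{L_m}\big)^2\qquad\text{for all }m\in\M_n.
\end{equation}

\begin{thrm}\label{main}
Let $0<c<2$ and $\beta>\frac12+\frac c8$. In both models there are
constants $N_0=N_0(\phi,\rmin,\rmax,\beta,c)$ and $C(\beta,c)$ such that,
if \eqref{H} and \eqref{pen} hold and $|J|\ge N_0$ for all $J\in m_f$, then
\[
c\,\E\big[h^2(s,\hat s_{\hat m})\big]\le
\inf_{m\in\M_n}\{K(s,\bar s_m)+\pen(m)\}+C(\beta,c)\,\Sigma .
\]
\end{thrm}

The function $\beta\mapsto8\beta-5+(4\beta)^{-1/3}$ is increasing on
$(1/4,\infty)$. Let $\beta_0=0.5275\ldots$ be its zero. The next statement
is Theorem 1.3 of \cite{CL}, with the same leading constants and with
$\beta_0$ in place of $1/4$.

\begin{crllr}\label{cor}
Assume \eqref{H}, \eqref{pen} and $|J|\ge\Gamma(\log n)^2$ for all
$J\in m_f$, where $\Gamma>0$. Let $\beta>1/2$ in model $(\Po)$ and
$\beta>\beta_0$ in model $(\NB)$. Then
\[
\E\big[h^2(s,\hat s_{\hat m})\big]\le
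C_\beta\inf_{m\in\M_n}\{K(s,\bar s_m)+\pen(m)\}
+C(\phi,\Gamma,\rmin,\rmax,\beta,\Sigma),
\]
where
\[
C_\beta=\frac{(16\beta)^{1/3}}{(2\beta)^{1/3}-1}\quad(\Po),\qquad\qquad
C_\beta=\frac{(4\beta)^{1/3}}{(4\beta)^{1/3}-1}\quad(\NB).
\]
In model $(\NB)$ with $1/2<\beta\le\beta_0$, the inequality holds with
$C_\beta$ replaced by any number larger than $1/(8\beta-4)$, the remainder
then depending on this number too.
\end{crllr}

\subsubsection*{Optimality of the condition on $\beta$}

\begin{prpstn}\label{sharp}
Let $c>0$, $\Gamma>0$ and $0<\beta\le\frac12+\frac c8$. In either model,
and for any $\phi$, there is a sequence of problems satisfying \eqref{H}
with fixed $\rmin,\rmax$, \eqref{pen} with $\Sigma=2/e$, and
$|J|\ge\Gamma(\log n)^2$ for all $J\in m_f$, along which
\[
c\,\E\big[h^2(s,\hat s_{\hat m})\big]
-\inf_{m\in\M_n}\{K(s,\bar s_m)+\pen(m)\}\longrightarrow+\infty .
\]
\end{prpstn}

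In model $(\NB)$ with $1/4<\beta\le\beta_0$, this applies to
$c=1/C_\beta=1-(4\beta)^{-1/3}$. The statement of \cite{CL} is therefore
false in that range, and for $\beta\le1/2$ no leading constant repairs it.
So Corollary \ref{cor} covers every $\beta$ for which that statement is
true. One faulty step is in Section 2.1 of \cite{CL}: the negative binomial
Laplace transform is bounded there by the Poisson one with the same mean,
which would force $V(x)\le x$.

\section{Exponential bounds}\label{sec:exp}

Assume \eqref{H}, fix $c\in(0,2)$ and put $b=\frac12+\frac c8$. For a
segment $J$ and $x\ge0$, define
\[
\Lambda_J(x)=\sum_{t\in J}\left[\log\frac{f_x(Y_t)}{f_{\mu_t}(Y_t)}
+c\big(1-a(\mu_t,x)\big)\right],\qquad X_J=\Lambda_J(\bar Y_J).
\]
For each partition $m$, the variable
\begin{equation}\label{Xm}
X_m:=\gamma(s)-\gamma(\hat s_m)+c\,h^2(s,\hat s_m)=\sum_{J\in m}X_J
\end{equation}
is a sum of independent terms, so it is enough to study one segment. We
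write $N=|J|$, $\bar\mu=\bar\mu_J$ and
\[
q(x)=\frac1N\sum_{t\in J}(x-\mu_t)^2=q(\bar\mu)+(x-\bar\mu)^2 .
\]
Constants in this section, including those implied by $O(\cdot)$, depend
only on $I$, $\phi$ and $c$ unless otherwise indicated.

Summing the exponential or the binomial series gives, with
$\Delta=\int_\mu^xV(y)^{-1/2}\,dy$,
\begin{equation}\label{aff}
a(\mu,x)=e^{-\Delta^2/8}\quad(\Po),\qquad\qquad
a(\mu,x)=\Big(\cosh\frac{\Delta}{2\sqrt\phi}\Big)^{-\phi}\quad(\NB).
\end{equation}
(For $(\NB)$, put $x=\phi\sinh^2w$ and $\mu=\phi\sinh^2w'$. The sum is then
$(\cosh w\cosh w'-\sinh w\sinh w')^{-\phi}$, and
$\Delta=2\sqrt\phi\,(w-w')$.) Also $\partial_x^2d(x,\mu)=1/V(x)$. Hence,
for $\mu\in I$ and $x$ close to $\mu$,
\begin{equation}\label{local}
d(x,\mu)+c\big(1-a(\mu,x)\big)=b\,\frac{(x-\mu)^2}{V(\mu)}+O(|x-\mu|^3).
\end{equation}

\subsection{Control of $\Lambda_J(x)$ for fixed $x$}

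\begin{lmm}\label{fixed}
There is $\kappa>0$ such that
$\E\,e^{\Lambda_J(x)/2}\le(1+q(x))^{-\kappa N}$ for all $J$ and all
$x\ge0$.
\end{lmm}

\begin{proof}
Put $a_t=a(\mu_t,x)$. By independence and the inequality $e^{1-a}\le1/a$,
\[
\E\,e^{\Lambda_J(x)/2}=\prod_{t\in J}a_t\,e^{c(1-a_t)/2}
\le\Big(\prod_{t\in J}a_t\Big)^{1-c/2}.
\]
We distinguish two ranges of $x$, as in \cite[Theorem II.11]{BK}. By
\eqref{aff}, $a(\mu,x)$ decays at least like a power of $x$, uniformly in
$\mu\in I$, and for bounded $x$ the quantity $-\log a(\mu,x)$ is at least a
positive multiple of $(x-\mu)^2$. So there are $M\ge\max I$ and
$\kappa_0>0$ such that $\prod_ta_t\le(1+x^2)^{-\kappa_0N}$ for $x>M$, and
$\prod_ta_t\le e^{-\kappa_0Nq(x)}$ for $x\le M$. In its range, each bound
is at most $(1+q(x))^{-\kappa_0N}$. Take $\kappa=(1-c/2)\kappa_0$.
\end{proof}

\subsection{Exponential bound for $X_J$}

\begin{prpstn}\label{segment}
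For every $\varepsilon>0$ there is $N_0=N_0(I,\phi,c,\varepsilon)$ such
that, whenever $|J|\ge N_0$ and $\varepsilon\le\alpha<1/4$,
\[
\log\E\,e^{\alpha X_J}\le\frac{b\,\alpha}{1-4\alpha}+\varepsilon .
\]
\end{prpstn}

\begin{proof}
Let $r=N^{-2/5}$, so that $Nr^2=N^{1/5}$ and $Nr^3=N^{-1/5}$, and let
$A=\{q(\bar Y_J)\le r^2\}$. Limits are taken as $N\to\infty$, uniformly in
$\alpha\in[\varepsilon,1/4)$ and in the means $\mu_t\in I$.

\medskip\noindent\emph{Outside $A$.}
We sum Lemma \ref{fixed} over the possible values $k/N$ of $\bar Y_J$ that
satisfy $q(k/N)>r^2$. For $\kappa N\ge1$ this gives
\[
\E\big[e^{X_J/2}\one_{A^c}\big]\le
(1+r^2)^{1-\kappa N}\sum_{k\ge0}\frac1{1+(k/N-\bar\mu)^2}
=O\big(Ne^{-\kappa N^{1/5}}\big).
\]
By Jensen's inequality,
$\E[e^{\alpha X_J}\one_{A^c}]\le(\E[e^{X_J/2}\one_{A^c}])^{2\alpha}=o(1)$.

\medskip\noindent\emph{On $A$.}
We may suppose that $q(\bar\mu)\le r^2$, since $A$ is empty otherwise. In
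Taylor's formula at $\bar\mu$ the linear terms sum to zero, so every smooth
$g$ satisfies
\begin{equation}\label{avg}
\sum_{t\in J}g(\mu_t)=Ng(\bar\mu)+O\big(Nr^2\sup\nolimits_I|g''|\big).
\end{equation}
Put $z=\bar Y_J-\bar\mu$ and $v=V(\bar\mu)$. On $A$ we have $|z|\le r$, so
the function $g(\mu)=a(\mu,\bar\mu)-a(\mu,\bar Y_J)$ has $g''=O(r)$ on $I$.
Since $\log(f_x(y)/f_{\bar\mu}(y))$ is affine in $y$, we obtain from
\eqref{avg} and \eqref{local} that, on $A$,
\begin{equation}\label{wilks}
X_J-\Lambda_J(\bar\mu)=Nd(\bar Y_J,\bar\mu)+c\sum_{t\in J}g(\mu_t)
=b\,\frac{Nz^2}{v}+O(Nr^3).
\end{equation}

Next, uniformly over all real $\tau$,
\begin{equation}\label{subg}
\E\big[e^{\tau Nz}\one_A\big]\le(1+o(1))\,e^{Nv\tau^2/2}.
\end{equation}
Indeed, if $|\tau|>2r/v$, then $\tau z\le v\tau^2/2$ on $A$. If
$|\tau|\le2r/v$, we drop the indicator, expand the log-Laplace transform of
each $Y_t$ at $0$, and apply \eqref{avg} to $V$:
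\[
\log\E\,e^{\tau Nz}=\frac{\tau^2}2\sum_{t\in J}V(\mu_t)+O(N|\tau|^3)
=\frac{Nv\tau^2}2+O(Nr^3).
\]
We now use the classical Gaussian linearization of a square (see for
instance \cite{HKZ}). Integrating \eqref{subg} in $\tau$ against the
centered normal law of variance $4\alpha b/(Nv)$ yields
\[
\E\big[e^{2\alpha bNz^2/v}\one_A\big]\le(1+o(1))(1-4\alpha b)^{-1/2}.
\]
Moreover $\E\,e^{2\alpha\Lambda_J(\bar\mu)}\le1$, by Lemma \ref{fixed} and
Jensen's inequality, since $2\alpha\le1/2$. Thus \eqref{wilks} and the
Cauchy--Schwarz inequality give
\[
\E\big[e^{\alpha X_J}\one_A\big]\le(1+o(1))(1-4\alpha b)^{-1/4}.
\]

Adding the two parts, we get
$\log\E\,e^{\alpha X_J}\le-\frac14\log(1-4\alpha b)+o(1)$. The result
follows because $-\log(1-y)\le y/(1-y)$ and $b<1$.
\end{proof}

\section{Proof of Theorem \ref{main} and Corollary \ref{cor}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
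As $\beta>b$, we can choose $\varepsilon\in(0,1/16]$ with
$b(1+4\sqrt\varepsilon)^2\le\beta$. Let $N_0$ be given by Proposition
\ref{segment}, and set
\[
\ell_m=\max(L_m,\varepsilon),\qquad
\alpha_m=\frac{\sqrt{\ell_m}}{1+4\sqrt{\ell_m}}\in[\varepsilon,1/4).
\]
Then $\pen(m)\ge b|m|(1+4\sqrt{\ell_m})^2$ and
$\alpha_m/(1-4\alpha_m)=\sqrt{\ell_m}$. By \eqref{Xm} and Proposition
\ref{segment},
\begin{align*}
\log\E\,e^{\alpha_m(X_m-\pen(m))}
&\le|m|\Big(b\sqrt{\ell_m}+\varepsilon-b\sqrt{\ell_m}\,\big(1+4\sqrt{\ell_m}\big)\Big)\\
&=|m|(\varepsilon-4b\ell_m)\le-L_m|m|,
\end{align*}
where we used $4b\ge2$. Since $y_+\le e^{\alpha y}/\alpha$, it follows that
$\E(X_m-\pen(m))_+\le e^{-L_m|m|}/\varepsilon$.

Now fix $m\in\M_n$. By construction,
$\gamma(\hat s_{\hat m})+\pen(\hat m)\le\gamma(\bar s_m)+\pen(m)$, so
\begin{align*}
c\,h^2(s,\hat s_{\hat m})&=\gamma(\hat s_{\hat m})-\gamma(s)+X_{\hat m}\\
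&\le\gamma(\bar s_m)-\gamma(s)+\pen(m)
+\sum_{m'\in\M_n}\big(X_{m'}-\pen(m')\big)_+ .
\end{align*}
Taking expectations proves the theorem, with $C(\beta,c)=1/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $c$ be the inverse of the leading constant. In all cases $0<c<1$, and
we check that $c<8\beta-4$. In model $(\Po)$,
$c=\frac12(1-(2\beta)^{-1/3})\le(2\beta-1)/6$. In model $(\NB)$, the
inequality $1-(4\beta)^{-1/3}<8\beta-4$ is equivalent to $\beta>\beta_0$.
In the last assertion it is assumed. If $\Gamma(\log n)^2\ge N_0$, Theorem
\ref{main} applies. Otherwise
$h^2(s,\hat s_{\hat m})\le n\le\exp\sqrt{N_0/\Gamma}$, which is absorbed by
the remainder.
\end{proof}

\section{Appendix: proof of Proposition \ref{sharp}}

We exhibit overfitting in a choice between two models, in the spirit of the
minimal penalty results of \cite{BM}. Put $b=\frac12+\frac c8\ge\beta$, and
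let $\mu>0$ be such that $V(\mu)=1$. The terms of order $1/N$ below are
computed in order to include the boundary case $\beta=b$.

\subsubsection*{One homogeneous segment}

Let $\bar Y$ be the average of $N$ independent variables with law $f_\nu$,
where $\nu\in[\mu/2,2\mu]$, and evaluate $V,V',V''$ at $\nu$. The central
moments of $\bar Y$ of orders $2,3,4$ are $V/N$, $VV'/N^2$ and
$3V^2/N^2+O(N^{-3})$, and $\E|\bar Y-\nu|^5=O(N^{-5/2})$.

Let $F$ be $d(\cdot,\nu)$ or $1-a(\nu,\cdot)$, and put $F_k=F^{(k)}(\nu)$,
so that $F_0=F_1=0$. Since $F$ is smooth near $\nu$, continuous on
$[0,\infty)$ and of at most quadratic growth, we have $F(x)=O((x-\nu)^2)$
on all of $[0,\infty)$, and the fourth-order Taylor remainder is
$O(|x-\nu|^5)$ there. Therefore
\[
N\,\E F(\bar Y)=\frac{F_2V}2
+\frac1N\Big(\frac{F_3VV'}6+\frac{F_4V^2}8\Big)+O(N^{-3/2}).
\]
The derivatives follow from $\partial_x^2d(x,\nu)=1/V(x)$ and from
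$1-a=\Delta^2/8-(3+V'')\Delta^4/384+O(\Delta^6)$, a consequence of
\eqref{aff}:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|ccc}
F & F_2 & F_3 & F_4\\ \hline
d(\cdot,\nu) & \dfrac1V & -\dfrac{V'}{V^2} & \dfrac{2V'^2}{V^3}-\dfrac{V''}{V^2}\\
1-a(\nu,\cdot) & \dfrac1{4V} & -\dfrac{3V'}{8V^2} & \dfrac{15V'^2}{16V^3}-\dfrac{3+9V''}{16V^2}
\end{array}
\]
In both models $V'^2=1+2VV''$. Hence, up to $O(N^{-3/2})$,
\[
N\,\E\,d(\bar Y,\nu)=\frac12+\frac{2/V+V''}{24N},\qquad
N\,\E\big[1-a(\nu,\bar Y)\big]=\frac18+\frac{7/V+5V''-3}{128N}.
\]
Let $\eta=1/80$. As $V''\ge0$ and $V(\mu)=1$, for $\nu$ close to $\mu$ and
$N$ large we have
\begin{equation}\label{excess}
N\,\E\,d(\bar Y,\nu)\ge\frac12+\frac{2\eta}N,\qquad
N\,\E\big[1-a(\nu,\bar Y)\big]\ge\frac18+\frac{2\eta}N .
\end{equation}

\subsubsection*{The example}

Let $N$ be large and even, $D=N^4$ and $n=ND$, so that
$N\ge\Gamma(\log n)^2$. Take $\M_n=\{m_0,m_1\}$, where $m_0$ has one
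segment and $m_1=m_f$ has $D$ segments of length $N$. Set $L_m=1/|m|$ and
$\pen(m)=b(\sqrt{|m|}+4)^2$. Then \eqref{pen} holds, $\Sigma=2/e$,
$\pen(m_0)=25b$ and $\pen(m_1)=bD+O(N^2)$.

Let the mean equal $\mu+\delta$ and $\mu-\delta$ on alternate segments of
$m_1$, so that $\bar s_{m_0}$ has constant mean $\mu$. By continuity we can
choose $\delta=O(N^{-1/2})$ such that
\[
K(s,\bar s_{m_0})=\frac n2\big(d(\mu+\delta,\mu)+d(\mu-\delta,\mu)\big)=\frac{cD}8 .
\]
All means lie in $[\mu/2,2\mu]$, which gives \eqref{H}. Consider
\begin{gather*}
S=\gamma(\bar s_{m_0})-\gamma(\hat s_{m_1})=\sum_{J\in m_1}Nd(\bar Y_J,\mu),
\qquad H=h^2(s,\hat s_{m_1}),\\
T=\gamma(\bar s_{m_0})-\gamma(\hat s_{m_0})=n\,d(\bar Y_{\{1,\dots,n\}},\mu).
\end{gather*}
Since $\E S=K(s,\bar s_{m_0})+\E[\gamma(s)-\gamma(\hat s_{m_1})]$,
\eqref{excess} gives
\[
\E S\ge bD+2\eta N^3,\qquad \E H\ge D/8+2\eta N^3 .
\]
The quadratic bound on $F$ and $\delta=O(N^{-1/2})$ show that $S$ and $H$
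are each a sum of $D$ independent terms with bounded variances, and that
$\E T=O(1)$. By the Chebyshev and Markov inequalities, with probability
$1-O(N^{-2})$,
\[
S\ge bD+\eta N^3,\qquad H\ge D/8+\eta N^3,\qquad T\le N^2 .
\]
On this event $\gamma(\hat s_{m_0})-\gamma(\hat s_{m_1})=S-T>\pen(m_1)$ for
large $N$, so that $\hat m=m_1$. Consequently
\[
c\,\E\big[h^2(s,\hat s_{\hat m})\big]\ge\frac{cD}8+c\eta N^3-O(N^2),
\qquad\text{whereas}\qquad
K(s,\bar s_{m_0})+\pen(m_0)=\frac{cD}8+25b .
\]
The difference tends to infinity with $N$. \qed

\end{document}
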